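Claude

*Autonomous unpublished manuscript*

*Research article*

# On the optimal uniform approximation of bandlimited functions by sinusoids and deep ReLU networks in high dimensions

**Abstract:** Chen and Liu showed that a function whose Fourier transform is supported in $[-M,M]^d$ and has $L_1$ norm at most one can be approximated uniformly on a bounded set with $d/\epsilon^2$ frequencies or ReLU nodes, up to logarithmic factors. We determine how far this can be improved in high dimensions, for $M\ge1$ and small $\epsilon$. On the unit ball of $\ell_1^d$ with $d\ge(M/\epsilon)^3$, the optimal number of frequencies has order $M^2\epsilon^{-2}\log d$. The optimal number of nodes is the same within a factor $O(\log 2M)$. On the binary vectors with two ones, with $d\ge\epsilon^{-13}$, the optimal number of nodes has order $\epsilon^{-2}\log d$, although one linear functional separates all these points. The lower bounds allow arbitrary depth and real weights. The key to the last one is a lemma that extends a network from a random submatrix to most of the whole matrix.

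**Keywords:** bandlimited functions; deep ReLU networks; lower bounds; approximate rank; communication complexity

**Mathematics Subject Classification:** 41A30, 41A46, 41A63

## 1. Introduction

Functions with an integrable Fourier transform are a basic example on which neural networks avoid the curse of dimensionality [4, 6, 16]. For bandlimited functions, deep ReLU networks were studied in the mean square sense in [9, 17] and in the $L_\infty$ sense by Chen and Liu [8]. Let $\mathcal B_M$ be the class of real-valued functions
$$f(x)=\int_{[-M,M]^d}\hat f(w)e^{i2\pi x\cdot w}dw,\qquad C_f:=\int_{[-M,M]^d}|\hat f(w)|dw\le1,$$
and put $C_D=\sup_{x\in D}\|x\|_1$ for a bounded set $D\subset\mathbb R^d$. The frequency decomposition lemma of [8] approximates $f$ on $D$ within $\epsilon$ using
$$O\big(d\,\epsilon^{-2}\log(C_DM+\log(1/\epsilon))\log^2(1/\epsilon)\big)$$
sinusoids. The resulting network is larger by a factor $\log(C_DM)\log^3(1/\epsilon)$. In the mean square sense, $O(\epsilon^{-2})$ sinusoids suffice for all $d$ and $M$. In this paper we find the true cost of the uniform norm when $d$ is large.

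Throughout, $d\ge2$, logarithms are natural, and $c,C,\epsilon_0$ are positive universal constants. The values of $c$ and $C$ may change from line to line, and $\asymp$ means equality up to universal factors. We begin with an upper bound, which follows from standard Rademacher estimates.

**Lemma 1.1.** *Let $f\in\mathcal B_M$, $0<\epsilon<1/2$ and $R=\max\{1,C_DM\}$. Let $\psi(u)$ be either $\cos2\pi u$ or the triangle wave $\tau(u)=1-4\operatorname{dist}(u,\mathbb Z)$. There exist $l\le CR^2\epsilon^{-2}\log d$, frequencies $w_j\in[-M,M]^d$, phases $b_j\in[0,1]$ and real coefficients with $\sum_j|a_j|\le3$ such that*
$$\sup_{x\in D}\Big|f(x)-\sum_{j=1}^la_j\psi(w_j\cdot x+b_j)\Big|\le\epsilon. \tag{1.1}$$
*If $D\subset\mathbb Z^d$, then $M$ may be replaced by $\min\{M,1/2\}$ in $R$ and in the range of the $w_j$.*

Let $B_1^d$ be the unit ball of $\ell_1^d$. Since $D\subset C_DB_1^d$, this ball is, after scaling, the worst domain for a given $C_D$. Our first main result counts the linear functionals that an approximant on it must use.

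**Theorem 1.2.** *Let $M\ge1$, $0<\epsilon\le\epsilon_0$, $K=(M/\epsilon)^2$ and $m_*=\min\{d,K\}\log(2+d/K)$. There exists $f\in\mathcal B_M$ such that*
$$\sup_{x\in B_1^d}|f(x)-g(Ax)|\le\epsilon, \tag{1.2}$$
*with $A\in\mathbb R^{m\times d}$ and an arbitrary function $g$, implies $m\ge cm_*$. Conversely, every $f\in\mathcal B_M$ satisfies (1.2) for some $g$ and $A$ with $m\le Cm_*$.*

A *ReLU network with $U$ nodes* computes
$$y_k=\sigma\Big(\omega_k\cdot x+\beta_k+\sum_{j<k}\xi_{kj}y_j\Big),\qquad k=1,\dots,U,\qquad\sigma(u)=\max(u,0),$$
and outputs an affine function of $x,y_1,\dots,y_U$. Depth and weights are unrestricted. Let $U(D,M,\epsilon)$ be the least number of nodes that suffices to approximate every $f\in\mathcal B_M$ within $\epsilon$ on $D$. Let $l(D,M,\epsilon)$ be the corresponding number of cosines in (1.1), with no restriction on frequencies or coefficients.

**Corollary 1.3.** *If $M\ge1$, $0<\epsilon\le\epsilon_0$ and $d\ge(M/\epsilon)^3$, then*
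$$l(B_1^d,M,\epsilon)\asymp\frac{M^2\log d}{\epsilon^2},\qquad c\,\frac{M^2\log d}{\epsilon^2}\le U(B_1^d,M,\epsilon)\le C\log(2M)\frac{M^2\log d}{\epsilon^2}.$$
*The upper bound uses $O(\log2M)$ layers. The lower bound holds for every activation function.*

Thus, for bounded $C_DM$, the factor $d$ in [8] can be reduced to $\log d$ and no further. The reduction has a price in the bandwidth. Taking $M=\sqrt d$ in Theorem 1.2 shows that, at a fixed accuracy $\epsilon\le\epsilon_0$, no bound of the form $d^{1-\eta}(\log 2M)^{O(1)}$ with $\eta>0$ is possible.

Theorem 1.2 uses the fact that the ball contains many points with the same image under $A$. On a finite domain one linear functional is injective, and a deep network can read many digits from one real number. For Sobolev classes, such bit extraction doubles the approximation exponent (see [20]). Our second main result shows that it gains nothing even on
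$$D_2=\{e_i+e_j:1\le i<j\le d\},$$
where the $e_i$ are the coordinate vectors.

**Theorem 1.4.** *If $M\ge1$, $0<\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-13}$, then*
$$U(D_2,M,\epsilon)\asymp\epsilon^{-2}\log d,$$
*and one hidden layer attains the upper bound. Moreover, with $n=\lfloor d/2\rfloor$, there are Euclidean unit vectors $p_1,\dots,p_n,q_1,\dots,q_n$ such that every ReLU network $N$ satisfying*
$$|N(e_i+e_{n+j})-p_i\cdot q_j|\le2\epsilon\qquad(1\le i,j\le n) \tag{1.3}$$
*has at least $c\,\epsilon^{-2}\log d$ nodes.*

A network applied to the concatenation of an embedding of $i$ and an embedding of $j$ is a network in $e_i+e_{n+j}$ with the same nodes. So this bound holds for embeddings of any dimension and precision. The difficulty of reproducing inner products in this way was observed experimentally in [19].

The closest earlier results that we know are those of Larsen and Nelson [14] and Alon and Klartag [3]. They show that preserving inner products requires $\Omega(\epsilon^{-2}\log n)$ Euclidean dimensions, or bits per point. Neither quantity bounds the number of nodes. A network with $U\le d$ nodes has $O(dU)$ weights and pseudo-dimension $O(dU^2)$ [5], so comparing this with the bit count leads only to the square root of our bound. The communication method of Vardi, Reichman, Pitassi and Shamir [22], applied directly on $D_2$, stops at $O(\log d)$, the length of an input.

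We first extend the network to an exponentially larger domain, and only then use communication complexity. The extension adapts the sampling method for dense constraint problems [1, 12] from finite alphabets to real labels. The communication step combines the simulation of nodes by comparisons [22] with an inequality of Hadar, Liu, Polyanskiy and Shayevitz [13].

Theorem 1.2 is related to the Gelfand widths of $B_1^d$ [10], which give a similar bound for estimating the non-bandlimited function $\|x\|_2$ [18]. Our proof borrows the sparse vectors and the counting idea of [14]. We need them for arbitrary matrices of low rank, for which Alon's bound [2] would lose a logarithmic factor.

## 2. Proof of Lemma 1.1

We may assume $C_f>0$. Write $\hat f=|\hat f|e^{i2\pi\theta}$ and let $w$ have density $|\hat f|/C_f$. Since $f$ is real,
$$f(x)=C_f\,\mathbb E\cos\big(2\pi(w\cdot x+\theta(w))\big).$$
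As in [6], we can pass to triangle waves by a random shift. The Fourier series $\tau(u)=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}k^{-2}\cos2\pi ku$ gives
$$\cos2\pi u=\frac{\pi^2}4\int_0^1\tau(u+s)\cos(2\pi s)\,ds.$$
For both choices of $\psi$ we therefore have $f(x)=\mathbb E[a\psi(w\cdot x+b)]$, with a random triple $(a,w,b)$ satisfying $|a|\le3$ and $b\in[0,1]$. If $D\subset\mathbb Z^d$ and $M>1/2$, reduce the coordinates of $w$ modulo one to $[-1/2,1/2]$. This preserves the formula on $D$.

Take $l$ independent copies $(a_j,w_j,b_j)$ and independent uniform signs $\eta_j$. The functions $u\mapsto a_j(\psi(u+b_j)-\psi(b_j))$ vanish at zero and are $6\pi$-Lipschitz. Symmetrization and the contraction inequality [15, Theorem 4.12] give
$$\mathbb E\sup_{x\in D}\Big|f(x)-\frac1l\sum_ja_j\psi(w_j\cdot x+b_j)\Big|\le\frac C{\sqrt l}+\frac Cl\,\mathbb E\sup_{x\in D}\Big|\sum_j\eta_jw_j\cdot x\Big|.$$
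The last expectation is at most $C_D\mathbb E\|\sum_j\eta_jw_j\|_\infty\le R\sqrt{2l\log(2d)}$. Taking $l=\lceil CR^2\epsilon^{-2}\log d\rceil$ proves the lemma. □

**The upper bounds for networks.** Let $h(u)=2\sigma(u)-4\sigma(u-1/2)$. Its iterates are sawtooth functions [21]:
$$h^{\circ(s+1)}(2^{-s}u)=2\operatorname{dist}(u,\mathbb Z),\qquad0\le u\le2^s.$$
Since $|w_j\cdot x+b_j|\le R+1$ on $D$, an integer shift shows that each triangle wave in (1.1) is computed exactly with $O(\log2R)$ nodes and layers. Computing them in parallel gives the upper bound for $U$ in Corollary 1.3.

On $D_2$ the last part of Lemma 1.1 gives $R=1$ and $w_j\cdot x+b_j\in[-1,2]$. On this interval $\tau$ is a constant plus a combination of six ReLU functions. This gives the upper bound in Theorem 1.4.

## 3. Proof of Theorem 1.2

Our examples will be finite sums of sinusoids, which is permitted by the following observation.

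**Lemma 3.1.** *Let $f_0(x)=\sum_ja_j\cos(2\pi(w_j\cdot x+b_j))$ be a finite real sum with $\sum_j|a_j|\le1$ and $\|w_j\|_\infty\le M/2$. For every bounded $D$ and $\epsilon>0$ there is $f\in\mathcal B_M$ with $|f-f_0|\le\epsilon$ on $D$.*

*Proof.* Convolve the spectral measure of $f_0$ with the uniform probability density on $[-h,h]^d$, where $h\le M/2$. The resulting function lies in $\mathcal B_M$ and equals $f_0(x)\prod_i\frac{\sin2\pi hx_i}{2\pi hx_i}$. Now let $h\to0$. □

**Lemma 3.2.** *([7]) Let $\chi_1,\dots,\chi_q$ lie in the unit ball of a Hilbert space and let $1\le m\le q$. There is a subspace of $\mathbb R^q$ of codimension at most $m$ on which*
$$\Big\|\sum_iz_i\chi_i\Big\|^2\le C\,\frac{\log(1+q/m)}m\,\|z\|_1^2.$$

**Lemma 3.3.** *Let $k\ge1$ and $s\ge16$ be integers, $p=sk$ and $q=s^2k$. There is a matrix $B\in\{0,1\}^{p\times q}$ with $k$ ones in each column such that every real matrix $B'$ with $\max_{j,i}|B_{ji}-B'_{ji}|\le1/16$ has rank at least $(k\log s)/12$.*

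*Proof.* A greedy choice gives at least $s^k/(2^ks^{k/2})\ge s^{k/4}$ words in $\{1,\dots,s\}^k$, any two of which differ in at least $k/2$ places. Replace each letter by a coordinate vector of $\mathbb R^s$. We obtain a set $\mathcal C\subset\{0,1\}^p$ of vectors with $k$ ones, any two differing in at least $k$ entries.

Let $\|\cdot\|_*$ be the norm on $\mathbb R^p$ whose unit ball is the sum of $[-1,1]^p$ and the Euclidean ball of radius $\sqrt k$. Then
$$\|v\|_*\le\min\{\|v\|_\infty,\|v\|_2/\sqrt k\}.$$
The absolute values of any $k$ entries of $v$ add up to at most $2k\|v\|_*$. So the elements of $\mathcal C$ have norm at most $1$ and mutual distances at least $1/2$.

A subspace of dimension at most $r$ is within distance $1/8$ of at most $10^r$ elements of $\mathcal C$. Indeed, their nearest points in the subspace are $1/4$-separated and have norm at most $9/8$, and the claim follows by comparing volumes.

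Consider all $|\mathcal C|^q$ matrices $B$ with columns in $\mathcal C$. Let $r\le p$ be the least integer such that each has an entrywise $1/16$-approximation $B'$ of rank at most $r$. Write $B'=VW$, where $V\in\mathbb R^{p\times r}$ has orthonormal columns. The columns of $W$ have Euclidean norm at most $2\sqrt p$.

The unit ball of $\mathbb R^{p\times r}$ in the operator norm has a $1/(32\sqrt s)$-net of size at most
$$(96\sqrt s)^{pr}\le2^{spr}=2^{qr}.$$
Replacing $V$ by a nearest net point $V'$ moves each column of $B'$ by at most $\sqrt k/16$ in the Euclidean norm. Hence each column of $B$ is within $\|\cdot\|_*$-distance $1/8$ of the range of $V'$. Counting the choices of $V'$ and then of the columns gives $s^{kq/4}\le2^{qr}10^{qr}$. Since $4\log20<12$, we get $r\ge(k\log s)/12$. □

*Proof of Theorem 1.2.* Put $s_0=\lceil e^{25}\rceil$. If $d<2s_0^2$, it suffices to prove $m\ge1$, and this follows from Lemma 3.1 with $f_0(x)=\sin\pi x_1$.

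Otherwise, let $k$ be the largest odd integer not exceeding $\min\{K/512^2,\ d/(2s_0^2)\}$. It is positive if $\epsilon_0\le1/512$. Set
$$s=\big\lfloor\sqrt{d/(2k)}\big\rfloor,\qquad m_0=\lfloor(k\log s)/25\rfloor,\qquad\lambda=512\,\epsilon\sqrt k.$$
Then $s\ge s_0$, $\lambda\le M$, and $m_0\ge\max\{k,(k\log s)/50\}$. Also $k\ge c\min\{d,K\}$ and $d/K\le2(s+1)^2$, so $m_0\ge cm_*$.

Take $B$ from Lemma 3.3. Since $p+q\le d$, we can work with variables $(y,z)\in\mathbb R^p\times\mathbb R^q$ and set any remaining coordinates to zero. Let $\eta$ be uniform on $\{-1,1\}^p$ and define the majority functions
$$\chi_i=\operatorname{sgn}\sum_jB_{ji}\eta_j,\qquad i=1,\dots,q.$$
By symmetry and Khintchine's inequality,
$$\mathbb E[\eta_j\chi_i]=\kappa B_{ji},\qquad\kappa=\frac1k\,\mathbb E|\eta_1+\dots+\eta_k|\ge\frac1{2\sqrt k}. \tag{3.1}$$
The function
$$f_0(y,z)=\mathbb E\big[\sin(\pi\eta\cdot y)\sin(\lambda\chi\cdot z)\big]$$
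satisfies the assumptions of Lemma 3.1. Choose $f\in\mathcal B_M$ within $\epsilon$ of $f_0$ on $B_1^d$.

Suppose that (1.2) holds with $m\le m_0$. Apply Lemma 3.2 in $L_2$ with $m_0$, noting that $1\le q/m_0\le s^2$, and intersect the resulting subspace with $\{z:A(0,z)=0\}$. This gives a subspace $E\subset\mathbb R^q$ of codimension at most $2m_0$ on which
$$A(0,z)=0,\qquad\mathbb E(\chi\cdot z)^2\le\frac Ck\|z\|_1^2. \tag{3.2}$$

Let $z\in E$ with $\|z\|_1=1/2$. The points $(e_j/2,z)$ and $(e_j/2,0)$ lie in $B_1^d$ and have the same image under $A$, and $f_0$ vanishes at the second. Therefore
$$|\mathbb E[\eta_j\sin(\lambda\chi\cdot z)]|=|f_0(e_j/2,z)|\le4\epsilon.$$
Using $|\sin u-u|\le u^2$ with (3.1) and (3.2), we obtain
$$256\,\epsilon\,|(Bz)_j|\le\lambda\kappa|(Bz)_j|\le4\epsilon+C\lambda^2/k\le8\epsilon$$
when $\epsilon_0$ is small, because $\lambda^2/k=512^2\epsilon^2$. Thus $\|Bz\|_\infty\le\|z\|_1/16$ on $E$.

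By the Hahn–Banach theorem, each row of $B$ is within $1/16$, in the maximum norm, of a vector in $E^\perp$. These vectors form a matrix of rank at most $2m_0<(k\log s)/12$, contradicting Lemma 3.3. Hence $m>m_0\ge cm_*$.

For the converse, let $m=\lceil C_1K\log(2+d/K)\rceil$ with a large universal constant $C_1$. If $m\ge d$, take the identity for $A$. Otherwise let $w$ be as in Section 2 and apply Lemma 3.2 to its coordinates divided by $M$. Choose $A$ whose kernel is the resulting subspace. For $x,x'\in B_1^d$ with $Ax=Ax'$,
$$|f(x)-f(x')|\le2\pi\big(\mathbb E|w\cdot(x-x')|^2\big)^{1/2}\le CM\sqrt{\log(1+d/m)/m}\le\epsilon.$$
Define $g$ by evaluating $f$ at one point of each fibre of $A$ in $B_1^d$. □

*Proof of Corollary 1.3.* The upper bounds were proved in Section 2. A sum of $l$ cosines has the form $g(Ax)$ with $m=l$. A network with $U$ nodes and any activation has this form with $m=U+1$. Finally, $d\ge K^{3/2}$ gives $m_*\ge\frac13K\log d$, and the additive $1$ is absorbed when $\epsilon_0$ is small. □

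## 4. Proof of Theorem 1.4

We first separate the input weights of a network from its other weights. For $\xi=(\xi_{kj})_{1\le j<k\le r}$ and $z\in\mathbb R^r$, define
$$h_k=z_k+\sum_{j<k}\xi_{kj}\sigma(h_j)\quad(1\le k\le r),\qquad N_\xi(z)=h_r. \tag{4.1}$$
After adding unused nodes, every network $N$ with at most $r-1$ nodes satisfies
$$N(e_i+e_{n+j})=N_\xi(a_i+b_j) \tag{4.2}$$
for some $\xi$ and some vectors $a_i,b_j\in\mathbb R^r$.

For $\nu\in\{0,1\}^{r-1}$, replacing each $\sigma(h_j)$ in (4.1) by $\nu_jh_j$ turns $h_k$ into a linear form $\varphi_{\nu,k}(z)$. This form depends on $\nu$ only through $\nu_1,\dots,\nu_{k-1}$. Its coefficients are polynomials in $\xi$ of degree at most $r$, and $\varphi_{0,k}(z)=z_k$.

Let $\Omega=\{-1,1\}^L$. Let $\mathbb P_\rho$ be the law of $(X,Y)\in\Omega^2$ under which the pairs $(X_i,Y_i)$ are independent, have uniform marginals, and satisfy $\mathbb E_\rho X_iY_i=\rho$. In a *protocol*, one player knows $X$ and the other knows $Y$. They alternately send finitely many messages, each determined by the sender's input and the earlier messages. The *transcript* $\Pi$ is the sequence of messages.

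**Lemma 4.1.** *([13, inequality (10)] and data processing) For any protocol, let $\Delta$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_\rho^\Pi\,\|\,\mathbb P_0^\Pi)$ between the laws of its transcript. Then $\Delta\le\rho^2H_\rho(\Pi)$, where $H_\rho$ denotes entropy under $\mathbb P_\rho$.*

**Lemma 4.2.** *([23]; see [11] for zero signs) A list of $m\ge1$ real polynomials in $p$ variables, of degree at most $q\ge1$, has at most $(8eqm)^p$ sign vectors in $\{-1,0,1\}^m$.*

The next lemma says that a small network detects weak correlations poorly, however its inputs are encoded.

**Lemma 4.3.** *Let $0<\rho\le1/4$, $t\in\mathbb R$, and let $a,b:\Omega\to\mathbb R^r$ be arbitrary. For every $\xi$, the event $E=\{N_\xi(a(X)+b(Y))\ge t\}$ satisfies*
$$\mathbb P_\rho(E)\log\frac1{\mathbb P_0(E)}\le16\rho^2r+\log2.$$

*Proof.* The players determine the signs of $h_1,\dots,h_{r-1},h_r-t$ in order. Once the earlier signs are known, $h_k=\varphi(a(X))+\varphi(b(Y))$ for a known linear form $\varphi$. So each of the $r$ stages compares a number $\alpha(X)$ with a number $\beta(Y)$.

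A stage proceeds in rounds. The inputs consistent with the messages so far form a product set $S\times S'$. Let $\mu$ be the least median of $\alpha$ under the uniform distribution on $S$. The players announce the signs, in $\{-1,0,1\}$, of $\alpha(X)-\mu$ and $\beta(Y)-\mu$. This settles the comparison unless both signs are $1$ or both are $-1$. In those two cases $|S|$ is at least halved and another round begins. The protocol is therefore finite.

Under $\mathbb P_0$, conditionally on the past, $(X,Y)$ is uniform on $S\times S'$. So each round ends its stage with conditional probability at least $1/2$. The total number $T$ of rounds is stochastically dominated by a sum of $r$ independent geometric variables of mean $2$, which gives
$$\mathbb E_0(4/3)^T\le2^r.$$
The variational inequality for relative entropy now yields
$$\log(4/3)\,\mathbb E_\rho T\le\Delta+r\log2.$$

The transcripts form a prefix-free code over nine symbols, so
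$$H_\rho(\Pi)\le(\log9)\,\mathbb E_\rho T\le8(\Delta+r).$$
By Lemma 4.1, $\Delta\le8\rho^2(\Delta+r)$. Since $8\rho^2\le1/2$, we get $\Delta\le16\rho^2r$. Finally, the transcript determines $E$, so data processing gives $\Delta\ge\mathbb P_\rho(E)\log(1/\mathbb P_0(E))-\log2$. □

We now prove the extension lemma. Its sample size need only be polynomial in $L$ and $1/\delta$, while $|\Omega|=2^L$.

**Lemma 4.4.** *There is a universal constant $C_*$ with the following property. Let $F:\Omega^2\to\mathbb R$, $\gamma\ge0$, $1\le r\le L$, $0<\delta<1$ and*
$$C_*L^6\delta^{-3}\le n\le2^L.$$
*Then there exist $u_1,\dots,u_n,v_1,\dots,v_n\in\Omega$ such that, whenever $\xi$ and $a_i,b_j\in\mathbb R^r$ satisfy*
$$|N_\xi(a_i+b_j)-F(u_i,v_j)|\le\gamma\qquad(1\le i,j\le n), \tag{4.3}$$
*there are maps $a,b:\Omega\to\mathbb R^r$ with*
$$\mathbb P_0\big(|N_\xi(a(X)+b(Y))-F(X,Y)|>\gamma\big)\le3\delta.$$

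*Proof.* For $z\in\mathbb R^r$ put
$$G(z)=\{(u,v)\in\Omega^2:|N_\xi(z)-F(u,v)|\le\gamma\}.$$
Let $\Phi$ be the list consisting of all forms $\varphi_{\nu,k}$ and all affine functions $\varphi_{\nu,r}-F(u,v)\pm\gamma$. Its index set does not depend on $\xi$, and $|\Phi|\le2^{4L}$. The signs of its members at $z$ determine the active nodes one after another, and then determine $G(z)$.

*Step 1. Replacing vectors by vertices.* Fix $\xi$ and a finite nonempty set $P\subset\mathbb R^r$. A *vertex for $P$* is a point that is the unique solution $z$ of a system
$$\varphi_k(z+p_k)=0\quad(1\le k\le r),\qquad\varphi_k\in\Phi,\ p_k\in P.$$
We claim that for each $z\in\mathbb R^r$ there is a vertex $z'$ with
$$G(z'+p)\supset G(z+p)\quad\text{for all }p\in P. \tag{4.4}$$

Let $Q$ be the set on which all functions $\varphi(\cdot+p)$, with $\varphi\in\Phi$ and $p\in P$, have the same signs as at $z$. Its closure is the polyhedron obtained by relaxing the strict inequalities. This polyhedron contains no line, because $\Phi$ includes all coordinate functions. It therefore has an extreme point $z'$, which is a vertex for $P$. The sets $G(\cdot+p)$ are constant on $Q$, and continuity of $N_\xi$ gives (4.4).

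*Step 2. A finite family of encodings.* Let $t=\lceil8L^2/\delta\rceil$. If $C_*\ge9$, then $L\le t\le n\le2^L$. Consider a parameter
$$\theta=(\xi,\bar b_1,\dots,\bar b_t),\qquad\bar b_s\in\mathbb R^r,$$
which has at most $2tL$ real coordinates.

Index the systems of Step 1 for $P=\{\bar b_1,\dots,\bar b_t\}$ by $I=(\Phi\times\{1,\dots,t\})^r$. Call $\alpha\in I$ *regular* if its system has a unique solution, and denote that solution by $A_\alpha$.

Next, index the systems for $P=\{A_\alpha:\alpha\text{ regular}\}$ by elements of $J=(\Phi\times I)^r$. Call $\beta\in J$ regular if all its indices from $I$ are regular and its system has a unique solution, denoted by $B_\beta$. Regular indices of both kinds exist by Step 1, and
$$|I|\le2^{5L^2},\qquad|J|\le2^{9L^3}.$$

The *type* of $\theta$ records which indices are regular and, for regular indices, all the sets
$$G(A_\alpha+\bar b_s),\qquad G(A_\alpha+B_\beta).$$
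We count the types. By Cramer's rule, the coordinates of $A_\alpha$ are quotients of polynomials in $\theta$ of degree $O(L^2)$, with a common denominator $d_\alpha$. Clear these denominators in the system for $B_\beta$ and apply Cramer's rule again. The coordinates of $B_\beta$ are then quotients of polynomials of degree $O(L^3)$, with a common denominator $d_\beta$. In both cases an index is regular exactly when its denominator is nonzero.

The type is thus determined by the signs of the polynomials
$$d_\alpha,\qquad d_\beta,\qquad d_\alpha\,\varphi(A_\alpha+\bar b_s),\qquad d_\alpha d_\beta\,\varphi(A_\alpha+B_\beta),\qquad\varphi\in\Phi.$$
There are $e^{O(L^3)}$ of them, each of degree $O(L^3)$. By Lemma 4.2, there are at most $e^{CtL^4}$ types.

A *scheme* $S$ is a type together with points $\bar v_1,\dots,\bar v_t\in\Omega$. The number of schemes is again at most $e^{CtL^4}$. Fix an ordering of $I$. For $u\in\Omega$, let $\alpha_S(u)$ be the first regular $\alpha$ such that
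$$(u,\bar v_s)\in G(A_\alpha+\bar b_s)\qquad(1\le s\le t), \tag{4.5}$$
or the first regular index if there is no such $\alpha$. For regular $\beta$, define
$$\mathrm{err}_S(u,v,\beta)=\mathbf 1\{(u,v)\notin G(A_{\alpha_S(u)}+B_\beta)\},\qquad\mathrm{err}^*_S(v)=\min_{\beta\text{ regular}}\mathbb E_0\,\mathrm{err}_S(X,v,\beta).$$
These functions depend only on $S$, and not on which $\theta$ realizes its type.

*Step 3. Choosing the sample.* Draw all $u_i$ and $v_j$ independently and uniformly from $\Omega$. By Hoeffding's inequality and a union bound, the inequalities
$$\mathbb E_0\,\mathrm{err}_S(X,v,\beta)\le\frac1n\sum_i\mathrm{err}_S(u_i,v,\beta)+\delta, \tag{4.6}$$
$$\mathbb E_0\,\mathrm{err}^*_S(Y)\le\frac1n\sum_j\mathrm{err}^*_S(v_j)+\delta \tag{4.7}$$
hold for all schemes $S$, all $v\in\Omega$ and all regular $\beta$, except with probability at most $\exp(CtL^4-2\delta^2n)$. This is less than one if $C_*$ is large. Fix a sample for which they all hold.

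*Step 4. Extending a network.* Suppose that (4.3) holds. For $1\le i\le n$ and $z\in\mathbb R^r$, let
$$Z(i,z)=\{j:(u_i,v_j)\notin G(z+b_j)\}.$$
This set is determined by $i$ and the signs of at most $2^{5L}$ affine functions of $z$. By Lemma 4.2 there are at most $2^{11L^2}$ such sets. A random sequence of $t$ indices misses a given set of size greater than $\delta n$ with probability at most $e^{-\delta t}<2^{-11L^2}$. Hence some sequence $j_1,\dots,j_t$ meets every $Z(i,z)$ of size greater than $\delta n$.

Take $\theta=(\xi,b_{j_1},\dots,b_{j_t})$ and $\bar v_s=v_{j_s}$, and let $S$ be the resulting scheme. By (4.3) and (4.4), applied with $z=a_i$, some regular $\alpha$ satisfies (4.5) for $u=u_i$. So $Z(i,A_{\alpha_S(u_i)})$ misses $j_1,\dots,j_t$, and therefore has at most $\delta n$ elements.

Applying (4.4) again, with $z=b_j$, gives a regular $\beta_j$ such that $G(A_\alpha+B_{\beta_j})\supset G(A_\alpha+b_j)$ for every regular $\alpha$. Consequently,
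$$\frac1{n^2}\sum_{i,j}\mathrm{err}_S(u_i,v_j,\beta_j)\le\delta.$$
Now (4.6) gives $\frac1n\sum_j\mathrm{err}_S^*(v_j)\le2\delta$, and (4.7) gives $\mathbb E_0\,\mathrm{err}_S^*(Y)\le3\delta$. The required maps are $a(u)=A_{\alpha_S(u)}$ and $b(v)=B_\beta$, where $\beta$ attains the minimum defining $\mathrm{err}_S^*(v)$. □

*Proof of Theorem 1.4.* The upper bound was proved in Section 2. For the lower bound, put
$$\rho=8\epsilon,\qquad L=\Big\lfloor\frac{\log n}{100\rho^2}\Big\rfloor,\qquad r=\Big\lfloor\frac L{2048}\Big\rfloor,\qquad\delta=\frac13n^{-1/50},\qquad\Lambda=\rho^2L.$$
Since $3n\ge d\ge\epsilon^{-13}$, choosing $\epsilon_0$ small makes $n$, $r$ and $\Lambda$ as large as we wish, and ensures $\rho\le1/4$ and $n\le2^L$. It also gives
$$C_*L^6\delta^{-3}\le Cn^{12/13+3/50}\log^6n\le n,$$
because $12/13+3/50<1$. Apply Lemma 4.4 with $F(u,v)=u\cdot v/L$ and $\gamma=2\epsilon=\rho/4$, and set $p_i=u_i/\sqrt L$ and $q_j=v_j/\sqrt L$.

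Suppose that a network with at most $r-1$ nodes satisfies (1.3). By (4.2) and Lemma 4.4, there are maps $a,b$ for which the event
$$W=\{|N_\xi(a(X)+b(Y))-X\cdot Y/L|>\rho/4\}$$
has $\mathbb P_0(W)\le n^{-1/50}$. The density of $\mathbb P_\rho$ with respect to $\mathbb P_0$ has second moment $(1+\rho^2)^L\le e^\Lambda\le n^{1/100}$. By the Cauchy–Schwarz inequality, $\mathbb P_\rho(W)\le n^{-1/200}$.

Let $E=\{N_\xi(a(X)+b(Y))\ge\rho/2\}$. Hoeffding's inequality gives
$$\mathbb P_0(E)\le\mathbb P_0(X\cdot Y/L\ge\rho/4)+\mathbb P_0(W)\le2e^{-\Lambda/32},$$
$$1-\mathbb P_\rho(E)\le\mathbb P_\rho(X\cdot Y/L<3\rho/4)+\mathbb P_\rho(W)\le e^{-\Lambda/32}+n^{-1/200}\le\frac12.$$
Lemma 4.3 now implies
$$\frac12\Big(\frac\Lambda{32}-\log2\Big)\le16\rho^2r+\log2\le\frac\Lambda{128}+\log2,$$
which is false for large $\Lambda$. So (1.3) requires at least $r\ge c\,\epsilon^{-2}\log d$ nodes.

It remains to realize these inner products by a bandlimited function. For $1\le s\le L$, define $w_s\in\{0,1/2\}^d$ by
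$$(w_s)_i=\frac{1-(u_i)_s}4,\qquad(w_s)_{n+j}=\frac{1-(v_j)_s}4,$$
with last coordinate zero if $d$ is odd. Then $f_0(x)=\frac1L\sum_s\cos(2\pi w_s\cdot x)$ satisfies $f_0(e_i+e_{n+j})=p_i\cdot q_j$. Since $M\ge1$, Lemma 3.1 gives $f\in\mathcal B_M$ within $\epsilon$ of $f_0$ on $D_2$. Every network within $\epsilon$ of $f$ on $D_2$ satisfies (1.3). □

## 5. Conclusions

For $M\ge1$, small $\epsilon$ and $d\ge(M/\epsilon)^3$, the optimal frequency decomposition on the $\ell_1$ ball has order $M^2\epsilon^{-2}\log d$ terms, and depth cannot bring the number of nodes below this order. For $d\ge\epsilon^{-13}$, ReLU networks need order $\epsilon^{-2}\log d$ nodes even on $D_2$. Neither hard function is explicit.

Two questions remain open. We do not know whether the factor $\log(2M)$ in Corollary 1.3 is necessary. We also do not know the best exponent in place of $13$ in Theorem 1.4. It cannot be less than $2$, because the network
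$$-1+\sum_{i=1}^d\sigma\Big(4x_i-4+\sum_{j>i}\big(1+f(e_i+e_j)\big)x_j\Big)$$
has $d$ nodes and equals $f$ on $D_2$ for every $f\in\mathcal B_M$.
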